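# A Short Proof of the Validity of Embedded Conditional Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedded conditional independence tests (eCITs) replace two of the three variables in a conditional independence hypothesis by learned representations. Simnacher, Keilbar, König, Lippert and Greven (2026) prove that a sufficient embedding of the conditioning variable preserves the null hypothesis, and deduce that a test valid for the embedded null class is valid for the original one. We give shorter proofs of both results under the same assumptions. The validity theorem follows in three lines, without any lemma, because the embedded null class contains every point mass. This also shows that a test valid on that whole class has no power above its level, so the statistical content lies in the transfer of the null hypothesis. We prove the transfer from one identity for a composition of two kernels and two chains of conditional expectations. It gives validity on restricted null classes, to which the point mass argument does not apply.

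## 1. Introduction

A conditional independence test (CIT) decides from a sample whether to reject $H_0: X\perp\!\!\!\perp Y\mid Z$. It is valid if its type I error (T1E) is at most the nominal level throughout the null class. When $X$ and $Z$ are texts, a CIT is usually run on embeddings of them, whose parameters may have been fitted on the same sample. One then needs to know whether the T1E is still controlled.

Simnacher et al. (2026), henceforth SKKLG, study this question, extending the work of Simnacher et al. (2024) in which only $X$ is embedded. Their main result has two parts. Their Theorem 3 transfers the null hypothesis to the representations when the embedding of $Z$ is sufficient, and their Theorem 5 concludes that the eCIT is valid. The proof of Theorem 5 rests on Theorem 3, on a lemma lifting conditional independence from one observation to the sample, on the calculus of Dawid (1979), and on a disintegration lemma. The last is the longest part. It shows that conditional expectations can be computed inside almost every conditional law given the embedding parameters, using the Doob–Dynkin lemma and two monotone class arguments.

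For a fixed embedding, the principle behind the transfer is classical. It underlies propensity and prognostic scores (Rosenbaum and Rubin, 1983; Hansen, 2008) and the reduction of sufficient covariates (Dawid, 2014, Section 9.6). Thams and Lundborg (2026) recover the sufficiency condition of SKKLG from a covariance identity that also quantifies the bias when it fails. Their embedding is a fixed map, however, and the hypotheses of SKKLG concern conditional laws given estimated parameters. We know of no other proof in that generality.

Our contributions are as follows. First, we prove the validity theorem by evaluating its hypothesis at point masses, which removes all of the ingredients listed above (Theorem 5). It is well known that a null class containing all point masses is untestable; see Larsson et al. (2026, Example 1.3), who credit the example to van der Vaart. What we add is the observation that the class of SKKLG is of this kind. Second, we prove the transfer theorem separately (Theorem 3). Rather than analyse a given conditional law, we build a version of it from two kernels, so that the property needed holds by construction (Lemma 2). Such two-stage conditioning is a standard device (cf. Kallenberg, 2010), and we prove what we use of it. Finally, we deduce validity on restricted null classes, including the case of independently estimated parameters (Corollary 7).

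Statements 1–5 and 7 carry the numbers of their counterparts in SKKLG. We use no result of that paper.

## 2. Embedded Conditional Independence Tests

We adopt the setting of SKKLG. The sample $S=(X_i,Y_i,Z_i)_{i=1}^n$ consists of i.i.d. copies of $(X,Y,Z)$ with values in standard Borel spaces. We write $X^n=(X_1,\dots,X_n)$, and likewise $Y^n$ and $Z^n$. The embedding parameters $\hat\theta=(\hat\beta,\hat\gamma)$ are drawn from a fixed Markov kernel given $S$ and take values in arbitrary measurable spaces. The embedding maps $\omega_X$ and $\omega_Z$ are jointly measurable with values in standard Borel spaces. We abbreviate

$$
A=\big(\omega_X(X_i,\hat\beta)\big)_{i=1}^n,\qquad B=Y^n,\qquad C=\big(\omega_Z(Z_i,\hat\gamma)\big)_{i=1}^n,
$$

and put $S^{\omega_X}=(A,B,Z^n)$ and $S^\omega=(A,B,C)$.

Call the law of a triple *null* if its first two coordinates are conditionally independent given the third. Let $\mathcal P_0^{\omega_X}$ and $\mathcal P_0^\omega$ be the classes of all null laws on the spaces of $S^{\omega_X}$ and $S^\omega$. As in SKKLG, these laws need not make the $n$ observations independent. With $\mathbb P^{V\mid W}$ denoting a regular conditional distribution, the embedded hypotheses are

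$$
H_0^{\omega_X}:\ \mathbb P^{S^{\omega_X}\mid\hat\beta}\in\mathcal P_0^{\omega_X}\ \text{ a.s.},
\qquad
H_0^{\omega}:\ \mathbb P^{S^{\omega}\mid\hat\theta}\in\mathcal P_0^{\omega}\ \text{ a.s.}
$$

A CIT is a measurable function $\psi(s,u)\in\{0,1\}$ of an embedded sample $s$ and a randomization $u\in[0,1]$. The eCIT is $\varphi_\omega=\psi(S^\omega,U)$, where $U$ is uniform and independent of $(S,\hat\theta)$. Let $r(s)=\int_0^1\psi(s,u)\,du$ be the probability of rejecting at $s$. By Fubini's theorem,

$$
\mathbb P(\varphi_\omega=1)=\mathbb E\,r(S^\omega). \tag{1}
$$

### 2.1 Sufficient Embedding Maps

The transfer needs a condition on how $\hat\gamma$ is estimated.

**Assumption 1.** At least one of the following holds:

$$
\text{a)}\ \ \hat\gamma\perp\!\!\!\perp B\mid(A,Z^n,\hat\beta),\qquad\quad
\text{b)}\ \ \hat\gamma\perp\!\!\!\perp A\mid(B,Z^n,\hat\beta).
$$

This condition concerns the joint law of the sample and the parameters, whereas the hypotheses concern conditional laws. The next lemma connects the two. The proofs of all statements are in Appendix A.

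**Lemma 2.** *Let $A,B,T$ be any random variables with values in standard Borel spaces, and let $W$ take values in any measurable space. Then $A\perp\!\!\!\perp B\mid(T,W)$ if and only if $\mathbb P^{A,B,T\mid W}$ is almost surely null.*

Thus $H_0^{\omega_X}$ says that $A\perp\!\!\!\perp B\mid(Z^n,\hat\beta)$, and $H_0^\omega$ says that $A\perp\!\!\!\perp B\mid(C,\hat\theta)$.

**Theorem 3 (Transfer of the null hypothesis).** *Suppose that Assumption 1 holds and that $\omega_Z$ is sufficient, meaning that*

$$
\text{(i)}\ \ A\perp\!\!\!\perp Z^n\mid(C,\hat\theta)\qquad\text{or}\qquad
\text{(ii)}\ \ B\perp\!\!\!\perp Z^n\mid(C,\hat\theta).
$$

*Then $H_0^{\omega_X}$ implies $H_0^\omega$.*

Like SKKLG, we first add $\hat\gamma$ to the conditioning variables and then replace $Z^n$ by $C$. Each step takes one line of conditional expectations. SKKLG compute in this way in their results on conditional means; here the computation is applied to every bounded function of $A$ or of $B$.

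### 2.2 Validity

Let $\mathcal P_0^{\mathrm{suff}}$ be the class of sample laws for which $H_0$, Assumption 1, one of (i) and (ii), and

$$
\hat\beta\perp\!\!\!\perp B\mid(X^n,Z^n) \tag{2}
$$

all hold.

**Definition 4 (Validity).** Fix $\alpha\in(0,1)$. The CIT $\psi$ is valid at level $\alpha$ for a class $\mathcal Q$ of laws of the embedded sample if $\int r\,dQ\le\alpha$ for all $Q\in\mathcal Q$. The eCIT is valid at level $\alpha$ for a class of sample laws if $\mathbb P(\varphi_\omega=1)\le\alpha$ under each of them.

**Theorem 5 (Validity of the eCIT).** *Let $\psi$ be valid for $\mathcal P_0^\omega$ at level $\alpha$. Then $\mathbb P(\varphi_\omega=1)\le\alpha$ under every sample law. In particular, $\varphi_\omega$ is valid for $\mathcal P_0^{\mathrm{suff}}$ at level $\alpha$.*

**Remark 6 (Power).** The last sentence is the theorem of SKKLG. The stronger conclusion before it also covers the alternatives, so a test meeting the hypothesis of Theorem 5 never has power above $\alpha$.

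The point masses responsible for this can occur as conditional laws under the stated assumptions. For example, $\hat\beta=(X^n,Z^n)$ and $\hat\gamma=Y^n$ satisfy (2), Assumption 1b) and (ii), and give $\mathbb P^{S^\omega\mid\hat\theta}=\delta_{S^\omega}$.

The argument does not apply to the classes of i.i.d. laws on which SKKLG base their application. A point mass is an i.i.d. law only if all $n$ of its observations coincide.

A test with power must therefore be calibrated on a smaller class. Even the full i.i.d. null class is too large for power against absolutely continuous alternatives (Shah and Peters, 2020). We therefore allow an arbitrary restriction, and this is where Theorem 3 is needed. Write $\mathcal P_0^{\omega,\otimes}$ for the class of products $M^{\otimes n}$, where $M$ is a null law of one embedded observation.

**Corollary 7 (Restricted null classes).** *Let the sample law belong to $\mathcal P_0^{\mathrm{suff}}$. Then $H_0^\omega$ holds, and $\mathbb P(\varphi_\omega=1)\le\alpha$ in each of the following cases.*

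1. *A class $\mathcal Q$ contains $\mathbb P^{S^\omega\mid\hat\theta}$ almost surely, and $\psi$ is valid for $\mathcal Q\cap\mathcal P_0^\omega$ at level $\alpha$.*
2. *The parameter $\hat\theta$ is independent of $S$, and $\psi$ is valid for $\mathcal P_0^{\omega,\otimes}$ at level $\alpha$.*

Case 2 is Corollary 7 of SKKLG. Case 1, with $\mathcal Q$ the class of all laws, gives a second proof of their Theorem 5 that makes no use of point masses.

## 3. Conclusion

We have reproved the transfer and validity theorems for eCITs in full, allowing in-sample estimation, arbitrary parameter spaces and randomized tests. Validity follows directly from the definition of the embedded null class. The transfer reduces to the identity (3) and the computations (4) and (5) below. We have not revisited the converse implication or the conditional mean results of SKKLG. For parameters estimated in sample, it remains to find classes $\mathcal Q$ that contain the conditional laws and still admit powerful tests.

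## Appendix A. Proofs

By definition, $A\perp\!\!\!\perp B\mid W$ means that

$$
\mathbb P(A\in E,B\in F\mid W)=\mathbb P(A\in E\mid W)\,\mathbb P(B\in F\mid W)\quad\text{a.s.}
$$

for all measurable $E$ and $F$. This is symmetric in $A$ and $B$. Throughout, $g$ and $h$ denote bounded measurable functions, and identities between conditional expectations hold almost surely. We cite two textbook facts (Kallenberg, 2002, Theorems 6.3 and 6.4, and Proposition 6.6).

- **(F1)** If $V$ takes values in a standard Borel space and $W$ is arbitrary, there is a probability kernel $\mathbb P^{V\mid W}$, unique up to a $\mathbb P^W$-null set, with $\mathbb E[h(V,W)\mid W]=\int h(v,W)\,\mathbb P^{V\mid W}(dv)$ for all $h$.
- **(F2)** $A\perp\!\!\!\perp B\mid W$ if and only if $\mathbb E[g(B)\mid A,W]=\mathbb E[g(B)\mid W]$ for all $g$.

We use them through two immediate consequences.

**(P)** *For $A,B$ with values in standard Borel spaces, the set of $w$ at which $\mathbb P^{A,B\mid W=w}$ is not a product measure is measurable. It is $\mathbb P^W$-null if and only if $A\perp\!\!\!\perp B\mid W$.*

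Indeed, a law is the product of its marginals as soon as the two agree on the rectangles formed from two countable generating algebras. For $\mathbb P^{A,B\mid W}$, these countably many equations are instances of the identity in the definition.

**(R)** *If $(A,W)$ is a measurable function of $V$, and each $\mathbb E[g(B)\mid V]$ is almost surely a measurable function of $W$, then $A\perp\!\!\!\perp B\mid W$.*

Indeed, by the tower property both sides of the identity in (F2) equal $\mathbb E[g(B)\mid V]$.

**Proof of Lemma 2.** Let $\mu_w=\mathbb P^{T\mid W=w}$ and $J_{w,t}=\mathbb P^{A,B\mid W=w,T=t}$, and compose these kernels:

$$
Q_w(da,db,dt)=\mu_w(dt)\,J_{w,t}(da,db).
$$

Conditioning first on $(W,T)$ and then on $W$ gives $\mathbb E[h(A,B,T)\mid W]=\int h\,dQ_W$. So $Q$ is a version of $\mathbb P^{A,B,T\mid W}$, and by uniqueness it suffices to treat this version.

Let $N$ be the set of $(w,t)$ at which $J_{w,t}$ is not a product measure, and let $N_w$ be its section at $w$. Then

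$$
\mathbb P\big((W,T)\in N\big)=\int\mu_w(N_w)\,\mathbb P^W(dw). \tag{3}
$$

By (P), the left side vanishes if and only if $A\perp\!\!\!\perp B\mid(T,W)$. Under $Q_w$, by construction, the third coordinate has law $\mu_w$ and the first two have conditional law $J_{w,\cdot}$ given the third. By (P) again, $\mu_w(N_w)=0$ if and only if $Q_w$ is null. Hence the right side vanishes if and only if $Q_W$ is almost surely null. ∎

**Proof of Theorem 3.** By Lemma 2, $H_0^{\omega_X}$ gives $A\perp\!\!\!\perp B\mid(Z^n,\hat\beta)$. Under a), applying (F2) twice yields

$$
\mathbb E[g(B)\mid A,Z^n,\hat\theta]=\mathbb E[g(B)\mid A,Z^n,\hat\beta]=\mathbb E[g(B)\mid Z^n,\hat\beta], \tag{4}
$$

so $A\perp\!\!\!\perp B\mid(Z^n,\hat\theta)$ by (R). Under b), exchanging $A$ and $B$ gives the same conclusion.

Since $C$ is a function of $(Z^n,\hat\theta)$, this conclusion and (ii) yield

$$
\mathbb E[g(B)\mid A,Z^n,\hat\theta]=\mathbb E[g(B)\mid Z^n,\hat\theta]=\mathbb E[g(B)\mid C,\hat\theta], \tag{5}
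$$

so $A\perp\!\!\!\perp B\mid(C,\hat\theta)$ by (R). Under (i), exchange $A$ and $B$. By Lemma 2, $H_0^\omega$ holds. ∎

The next proof uses nothing from this appendix except the definition of conditional independence.

**Proof of Theorem 5.** Under a point mass $\delta_s$ all three coordinates are almost surely constant, so $\delta_s\in\mathcal P_0^\omega$. Validity of $\psi$ therefore gives $r(s)=\int r\,d\delta_s\le\alpha$ for every $s$. By (1), $\mathbb P(\varphi_\omega=1)=\mathbb E\,r(S^\omega)\le\alpha$. ∎

**Proof of Corollary 7.** We first note that *a law $M$ of a triple is null if and only if $M^{\otimes n}$ is*, with the coordinates of $M^{\otimes n}$ grouped into three blocks. Let $J_t$ be the conditional law under $M$ of the first two coordinates given the third. By Fubini's theorem, the corresponding conditional law under $M^{\otimes n}$ is $J_{t_1}\otimes\dots\otimes J_{t_n}$. If every $J_{t_i}$ is a product, regrouping the factors shows that this law is a product across the two blocks. The converse follows by projecting onto observation $i$. Now apply (P).

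In particular, $H_0$ gives $X^n\perp\!\!\!\perp B\mid Z^n$. Together with (2), this yields

$$
\mathbb E[g(B)\mid X^n,Z^n,\hat\beta]=\mathbb E[g(B)\mid X^n,Z^n]=\mathbb E[g(B)\mid Z^n].
$$

As $A$ is a function of $(X^n,\hat\beta)$, (R) gives $A\perp\!\!\!\perp B\mid(Z^n,\hat\beta)$. Hence $H_0^{\omega_X}$ holds by Lemma 2, and $H_0^\omega$ holds by Theorem 3.

In case 1, $\mathbb P^{S^\omega\mid\hat\theta}$ thus lies in $\mathcal Q\cap\mathcal P_0^\omega$ almost surely, and (1) gives

$$
\mathbb P(\varphi_\omega=1)=\mathbb E\int r\,d\mathbb P^{S^\omega\mid\hat\theta}\le\alpha .
$$

In case 2, a version of the conditional law of $S^\omega$ given $\hat\theta=(\beta,\gamma)$ is the $n$-fold product of the law of $(\omega_X(X,\beta),Y,\omega_Z(Z,\gamma))$. Apply case 1 with $\mathcal Q$ the class of all laws $M^{\otimes n}$. By the first paragraph, $\mathcal Q\cap\mathcal P_0^\omega=\mathcal P_0^{\omega,\otimes}$. ∎
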